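# Online Submodular Coordination with Recurring Formations: Tracking Regret Beyond the Number of Action Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of $N$ agents that must act before the submodular objective of the current time step is disclosed. Xu, Zhou, and Tzoumas bounded the $1/2$-approximate tracking regret over $T$ steps by $\tilde O(\sqrt{NT(N+\Delta)})$, where $\Delta$ counts the changes in the agents' optimal actions. Later work raised the ratio to $1-c/e$ for curvature $c$, but kept the dependence on $\Delta$. We replace $\Delta$ by a measure that can be polynomially smaller. Suppose that the optimal actions switch $S$ times among $m$ unknown formations, that the formations undergo $D$ individual edits, and that one step is worth at most $B\le N$. We give a polynomial-time algorithm whose $(1-c/e-\varepsilon)$-approximate tracking regret is $\tilde O(mN+D+mBS)$, for fixed $\varepsilon$ and a fixed number of actions per agent. In the same situation, $\Delta$ can be as large as $NS$. The algorithm does not know $m$, $S$, or $D$, and it also guarantees $\tilde O(N+\Delta)$ for any number of actions. Every algorithm has regret $\Omega(mN+D+BS)$ at ratios above $1/2$. Under a hardness hypothesis for random constraint satisfaction, polynomial-time algorithms must also pay a price per switch that is linear in $m$.

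## I. Introduction

Large teams of robots or sensors often face conditions that they have met before:

- *Area Monitoring*: Traffic alternates among a few patterns, and each pattern calls for a different orientation of every camera.
- *Target Tracking*: Targets reuse a few systems of routes, and each calls for a different deployment.
- *Environmental Sensing*: The best sampling sites depend on which prevailing wind is blowing.

A standard model for these tasks is

$$
\max_{a_{i,t}\in\mathcal V_i,\ i=1,\dots,N}\ f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T, \tag{1}
$$

where $\mathcal V_i$ is the action set of agent $i$ and $f_t$ is monotone and submodular. If $f_t$ is known in advance, Sequential Greedy obtains half of the optimum [2]. Xu, Zhou, and Tzoumas [1] treated the case where $f_t$ is disclosed only after the agents act. Their Online Sequential Greedy algorithm (OSG) satisfies

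$$
\mathbb E\Big[\frac12\sum_{t=1}^T f_t(\mathcal O_t)-\sum_{t=1}^T f_t(\mathcal A_t)\Big]\le\tilde O\Big(\sqrt{NT(N+\Delta)}\Big). \tag{2}
$$

Here $\mathcal A_t$ is the executed joint action, $\mathcal O_t$ is an optimal one, and $\Delta$ is the total number of changes in the agents' optimal actions.

The quantity $\Delta$ ignores recurrence. When the whole team should return to a formation that it has already learned, $\Delta$ grows by $N$, as if every agent had to discover the change separately. Yet a few observations should be enough to tell the whole team which formation is needed. The difficulty is computational. Neither the formations nor the switching times are given, and there are exponentially many candidates for both.

Our goal is a polynomial-time algorithm for which the price of such a return depends on the utility at stake in one step, rather than on the size of the team.

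**Related Work.** We know of no polynomial-time algorithm for (1) whose guarantee exploits the recurrence of joint actions. Three lines of work come closest.

*a) Tracking Regret in Submodular Coordination:* OSG builds on the tracking bounds of Matsuoka, Ito, and Ohsaka [3]. Zhang et al. improved its ratio to $(1-e^{-c})/c$ [4] and then to $1-c/e$ [5], over connected communication graphs. The latter is the optimal offline ratio under matroid constraints [6]. Their regret bounds grow as $\sqrt{T\Delta}$. Pedramfar and Aggarwal [7] obtain path-length bounds for continuous objectives. Sharma et al. [8] keep $\Delta$ in (2) but replace $NT$ by the error of a supplied forecast.

*b) Learning with Long-Term Memory:* Bousquet and Warmuth [9] showed how to track a comparator that switches within a small pool of experts. Applied to (1), their method needs one expert for each joint action. For online convex optimization, Assos, Brahmbhatt, and Hazan [10] give conditional lower bounds. These exclude polynomial-time algorithms whose regret is additive in the dimension and the number of switches, even for a pool of two decisions. We obtain an additive bound for the approximate regret of (1).

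*c) Online Matrix Prediction:* The closest technique is due to Herbster, Pasteris, and Tse [11]. They treat switching with memory for kernel classifiers as matrix completion, with a tree-structured kernel on time, in the line of [12], [13]. We adopt this view. Their setting has one binary label per trial, and their running time per trial is cubic in the number of trials so far.

**Contribution.** We introduce *Formation Recall Coordination* (FRC), which has the following properties:

- *Efficiency*: Agent $i$ makes $O(|\mathcal V_i|)$ function evaluations per step, as in OSG. The remaining work per step is polynomial in the total number of actions and in $\log T$ (Section IV-A).
- *Effectiveness*: At ratio $1-c/e-\varepsilon$, the tracking regret is $\tilde O(mN+D+mBS)$ for fixed $\varepsilon$ and action sets of fixed size. The guarantee also implies (2) on every instance (Section IV-B). There are tasks on which OSG has regret $T/6$ and FRC has regret $\tilde O(\sqrt T)$ (Section V).
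- *Near-Optimality*: The bound is tight up to logarithmic factors when $m$ is also fixed. Under a hardness hypothesis, a price per switch linear in $m$ is necessary in polynomial time (Section IV-C).

Two ingredients carry the matrix view over to (1). The first is a second-moment bound on the sum of all marginal gains, in terms of $B$ and not $N$. The second is a Schur-complement step that discards past time intervals while preserving the regret guarantee.

The other ingredients are known. The surrogate gradient is that of [5], which descends from non-oblivious local search [14], with a curvature correction as in [6], [7]. The matrix potential is of the kind used in [15], and the conversion of scores to probabilities is from [16]. Harvey, Liaw, and Soma [17] earlier used regret bounds that scale with the collected utility in online submodular maximization.

## II. Online Submodular Coordination

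We use the following notation:

- $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$, and likewise with a set in place of $a$;
- $\mathbf 1_{\mathcal A}$ is the indicator vector of $\mathcal A$;
- $[z]_+=\max\{z,0\}$ and $[T]=\{1,\dots,T\}$.

**Agents.** There are $N$ agents. After each step, they can broadcast their marginal gains to one another or send them to a coordinator.

**Actions.** The sets $\mathcal V_i$ are disjoint and have at most $K$ elements each, where $K\ge2$. Their union is $\mathcal V$. A *joint action* contains exactly one element of each $\mathcal V_i$. We let $\mathcal X$ be the set of vectors in $[0,1]^{\mathcal V}$ that sum to one on each $\mathcal V_i$.

**Objective Function.** We consider the following class.

**Definition 1** (Admissible Objective). Given $c\in[0,1]$ and $B\in[1,N]$, a function $f:2^{\mathcal V}\to\mathbb R$ is *admissible* if:

- it is non-decreasing and submodular, with $f(\emptyset)=0$;
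- $f(a)\le1$ for every action $a$, and $f(\mathcal A)\le B$ for every joint action $\mathcal A$;
- $f(a\mid\mathcal A)\ge(1-c)f(a)$ whenever $a\notin\mathcal A\subseteq\mathcal V$.

The condition $f(a)\le1$ fixes the unit of utility, which (2) also requires. The values $B=N$ and $c=1$ are then always valid, and they give the setting of [1]. A smaller $B$ is available when, for example, many sensors watch for a few simultaneous events.

**Problem Definition.**

**Problem 1** (Online Submodular Coordination [1]). The agents know $T$, $B$, and $c$. At each step $t\in[T]$, they execute a joint action $\mathcal A_t$ and earn $f_t(\mathcal A_t)$ for an admissible $f_t$. Only then may they evaluate $f_t$. Their aim is to maximize the total utility.

**Remark 1** (Adaptive Environment). The function $f_t$ may depend on everything that happened before step $t$, but not on the random draws of step $t$. The proof in [1] uses the same convention when it replaces a realized reward by its mean.

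## III. Formation Recall Coordination (FRC) Algorithm

FRC turns each objective into a vector of linear gains and passes it to a single forecaster for the whole team. Section III-A describes the forecaster, and Section III-B describes the gains.

### A. The Problem of Tracking Recurring Formations

At step $t$, a forecaster outputs $x_t\in\mathcal X$ and then observes $g_t\in[0,1]^{\mathcal V}$. Its regret against joint actions $\mathcal O_1,\dots,\mathcal O_T$ is

$$
G=\sum_{t=1}^T\langle g_t,\mathbf 1_{\mathcal O_t}-x_t\rangle .
$$

The number of action changes in this sequence is $\Delta=\sum_{t<T}|\mathcal O_{t+1}\setminus\mathcal O_t|$. We describe its recurrence as follows.

**Definition 2** (Labeling, Switches, and Drift). A *labeling* with $m$ labels is any sequence $k_1,\dots,k_T\in[m]$. Its number of *switches* and its *drift* are

$$
S=|\{t<T:k_{t+1}\ne k_t\}|,\qquad D=\sum_t|\mathcal O_t\setminus\mathcal O_{t^-}|.
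$$

Here $t^-$ is the last step before $t$ with label $k_t$. Steps with no such predecessor are omitted from the sum.

Each label thus names a formation, and $D$ counts the edits made to formations between their consecutive uses. With one label, $S=0$ and $D=\Delta$.

The forecaster has a parameter $\delta\in(0,1/2]$ and uses the constants

$$
\mu=\frac\delta K,\qquad h=\lfloor\log_2T\rfloor+1,\qquad J=\lceil\log_4T\rceil,\qquad d=(|\mathcal V|+1)h,
$$

$$
\Phi_1=|\mathcal V|+(J+1)d,\qquad \beta=1+\ln(T\Phi_1),\qquad \Lambda_j=2^j\sqrt{B/\mu},\qquad \eta_j=\frac{\delta\mu}{h\Lambda_j},
$$

where $j=0,\dots,J$. Both $h$ and $\beta$ are $O(\log(NKT))$.

Index the coordinates of $\mathbb R^d$ by pairs $(a,\ell)$. The first entry is an action or an extra symbol $\star$, and the second is a *level* $\ell\in\{0,\dots,h-1\}$. Let $b_a$ be the indicator vector of the $h$ coordinates $(a,\cdot)$. For $r\in\mathbb R^{\mathcal V}$, put

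$$
b(r)=\sum_{a\in\mathcal V}r(a)b_a,\qquad L(r)=b(r)b_\star^\top+b_\star b(r)^\top .
$$

The vectors $b(r)$ and $b_\star$ are orthogonal, with squared norms $h\|r\|_2^2$ and $h$. Hence $L(r)$ has spectral norm $h\|r\|_2$.

A coordinate of level $\ell$ *expires* after step $t$ if $2^\ell$ divides $t$. For a symmetric matrix $Z\prec\beta I$, let block 2 consist of the expiring coordinates and block 1 of the others. Define

$$
\operatorname{Forget}_t(Z)=\begin{pmatrix}Z_{11}+Z_{12}(\beta I-Z_{22})^{-1}Z_{21}&0\\0&0\end{pmatrix}.
$$

If all coordinates expire, this is the zero matrix.

> **Algorithm 1: Joint Forecaster.**
>
> Set $p_1(a)=1$ for $a\in\mathcal V$, and $Z_{j,1}=0\in\mathbb R^{d\times d}$ for $j=0,\dots,J$. For $t=1,\dots,T$:
>
> 1. Compute the scores $y_t(a)=\delta p_t(a)+2\sum_j\eta_j\,b_a^\top e^{Z_{j,t}}b_\star$.
> 2. Output $x_t\in\mathcal X$, proportional to $[y_t]_+$ on each $\mathcal V_i$. Use the uniform distribution on $\mathcal V_i$ if none of its scores is positive.
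> 3. Observe $g_t$. For $a\in\mathcal V_i$, set $r_t(a)=g_t(a)-\sum_{a'\in\mathcal V_i}x_t(a')g_t(a')$.
> 4. If $2\eta_0h\|r_t\|_2>1$, call the step *skipped* and set $\tilde r_t=0$. Otherwise, set $\tilde r_t(a)=r_t(a)$ where $y_t(a)\ge0$, and $\tilde r_t(a)=[r_t(a)]_+$ elsewhere.
> 5. With $X_{j,t}=\eta_jL(\tilde r_t)$, set $p_t^+(a)=p_t(a)(1+\delta\tilde r_t(a))$ and $Z_{j,t}^+=Z_{j,t}+X_{j,t}-X_{j,t}^2$.
> 6. Set $p_{t+1}(a)=p_t^+(a)+1$ and $Z_{j,t+1}=\operatorname{Forget}_t(Z_{j,t}^+)$.

**Lemma 1** (Regret of the Forecaster). *Algorithm 1 is well defined. Let*

$$
Q_t=\mu\|r_t\|_2^2+\frac{\mu^2}{B}\|g_t\|_1^2 .
$$

*For all gains $g_t\in[0,1]^{\mathcal V}$, all joint actions $\mathcal O_1,\dots,\mathcal O_T$, and every labeling,*

$$
(1-\delta)G\le\frac{\beta(N+\Delta)}{\delta}+\delta\sum_t\big(Q_t+2\langle g_t,x_t\rangle\big), \tag{3}
$$

$$
G\le\frac{Kh^2\beta}{\delta^2}\Big[mN+D+\frac{4K}{\delta}mB(S+1)\Big]+\delta\sum_tQ_t. \tag{4}
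$$

The proof is in Appendix A.

**Intuition Behind Algorithm 1.** The regret against one formation is bilinear in two unknowns: which actions the formation contains, and when it is in use. It is therefore a quadratic form in a vector that stacks both. Keeping the largest eigenvalue of $Z_{j,t}$ below $\beta$ controls all such forms at once. The index $j$ guesses $\log_4m$.

A coordinate of level $\ell$ represents the current time interval of length $2^\ell$. When that interval ends, line 6 transfers its correlations to the surviving coordinates and frees the coordinate for the next interval.

The scalars $p_t(a)$ are multiplicative weights in the style of Fixed Share [18] and Prod [19]. They supply (3), whose leading term has only logarithmic dependence on $K$.

### B. The FRC Algorithm

Let $w\in[0,1]^{\mathcal V}$ have sum at most one on each $\mathcal V_i$. We write $\mathcal R(w)$ for the random set in which each agent $i$ independently takes $a\in\mathcal V_i$ with probability $w(a)$, and takes nothing with the remaining probability. Let $u\in\mathcal X$ be uniform on each $\mathcal V_i$.

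> **Algorithm 2: Formation Recall Coordination (FRC).**
>
> Given $\varepsilon\in(0,1/2]$, set $\delta=\varepsilon/8$, $q=1-\delta$, and $\kappa=1-e^{-q}$. Start Algorithm 1 with parameter $\delta$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ from Algorithm 1 and execute $\mathcal A_t\sim\mathcal R(\delta u+qx_t)$.
> 2. Draw $s_t\in[0,q]$ with density $e^{s-q}/\kappa$, and then draw $\mathcal R_t\sim\mathcal R(\delta u+s_tx_t)$.
> 3. Once $f_t$ is available, each agent $i$ computes, for all $a\in\mathcal V_i$,
> $$g_t(a)=\kappa f_t(a\mid\mathcal R_t\setminus\mathcal V_i)+(q-\kappa)(1-c)f_t(a).$$
> 4. Pass $g_t$ to Algorithm 1.

The uniform component $\delta u$ controls the size of the gains. If many actions could collect the same utility, the sample $\mathcal R_t$ is likely to collect it already. It is then not counted once for each of those actions.

## IV. Performance Guarantees of FRC

We bound the cost of running FRC, then its regret, and finally give lower bounds.

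### A. Computational Complexity of FRC

We count real arithmetic operations, charging $O(d^3)$ for a symmetric $d\times d$ eigendecomposition.

**Proposition 1** (Computational Complexity). *In each step of FRC, agent $i$ makes at most $2|\mathcal V_i|+1$ function evaluations, all on sets with at most one action per agent. The forecaster uses $O(N^3K^3\log^4(2T))$ operations per step.*

The evaluations are those in line 3 of Algorithm 2. The forecaster computes $J+1$ matrix exponentials and Schur complements in dimension $d=O(NK\log(2T))$. This arithmetic cost is higher than that of OSG.

### B. Approximation Performance of FRC

Let $\mathcal O_t$ be a joint action that maximizes $f_t$. Ties may be broken in any way, including in hindsight.

**Definition 3** ($\alpha$-Approximate Tracking Regret).

$$
\operatorname{Reg}_T^{(\alpha)}=\alpha\sum_{t=1}^Tf_t(\mathcal O_t)-\sum_{t=1}^Tf_t(\mathcal A_t).
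$$

**Definition 4** (Recurrence Complexity). The *recurrence complexity* of $\mathcal O_1,\dots,\mathcal O_T$ is

$$
\Gamma=\min\ (mN+D+mBS),
$$

where the minimum is over all $m$ and all labelings with $m$ labels.

The labeling with one label shows that $\Gamma\le N+\Delta$.

**Theorem 1** (Approximation Performance). *Let $\alpha=1-c/e-\varepsilon$. FRC guarantees*

$$
\mathbb E\operatorname{Reg}_T^{(\alpha)}\le\frac{8\beta}{\varepsilon}\,\mathbb E[N+\Delta]. \tag{5}
$$

*Moreover, for every fixed $m$ and every labeling with $m$ labels, which may be chosen in hindsight,*

$$
\mathbb E\operatorname{Reg}_T^{(\alpha)}\le\frac{64Kh^2\beta}{\varepsilon^2}\ \mathbb E\Big[mN+D+\frac{32K}{\varepsilon}\,mB(S+1)\Big]. \tag{6}
$$

*In particular, for every fixed sequence of admissible objectives,*

$$
\mathbb E\operatorname{Reg}_T^{(\alpha)}=O\big(K^2\varepsilon^{-3}\,\Gamma\,\log^3(NKT)\big). \tag{7}
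$$

*The same bounds hold if the $\mathcal O_t$ are arbitrary joint actions instead of maximizers.*

The proof is in Appendix B.

Bound (5) implies the main theorem of [1]. Take $c=1$, $B=N$, and $\varepsilon=0.13$, so that $\alpha>1/2$. Since $N+\Delta\le NT$, we have $N+\Delta\le\sqrt{NT(N+\Delta)}$, and (2) follows.

If $\Delta$ is known, as in the step-size choice of [4], one can instead take $\varepsilon=\frac12\sqrt{(N+\Delta)/(NT)}$. Because $\sum_tf_t(\mathcal O_t)\le NT$, bound (5) then gives the rate in (2) at the exact ratio $1-c/e$.

Bound (6) is the main result. For $S$ team-wide switches among a constant number of formations, it replaces $N+\Delta=\Theta(N(S+1))$ by $\tilde O(N+BS)$, for fixed $K$ and $\varepsilon$.

**Remark 2** (When Recurrence Helps). Up to logarithms and factors depending on $K$ and $\varepsilon$, the team pays $N$ to learn a formation, $1$ to edit it, and $mB$ to recall it. The improvement over (5) therefore arises when switches are numerous and each changes many more than $mB$ actions.

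### C. Lower Bounds

The lower bounds use only modular objectives and two actions per agent. Write $\alpha=1/2+\gamma$ with $\gamma\in(0,1/2]$.

**Theorem 2** (Unconditional Lower Bound). *Let $K=2$, and take integers $m\ge2$, $S\ge m-1$, $D\ge0$, $1\le B\le N$, and $T\ge mN+D+S$. For every algorithm, there is a fixed sequence of admissible objectives such that*

$$
\mathbb E\operatorname{Reg}_T^{(\alpha)}\ge\frac\gamma2\,(mN+D+BS),
$$

*and some optimal sequence has a labeling with $m$ labels, at most $S$ switches, and drift at most $D$.*

Thus (6) is tight up to logarithmic factors for fixed $m$, $K$, and small $\varepsilon$. The remaining factor $m$ in the term $mBS$ has a computational explanation.

Let $m=2^\rho\ge4$. A *Hadamard constraint* [20] on variables $\xi\in\mathbb F_2^\nu$ specifies distinct indices $i_v\in[\nu]$ and bits $\sigma_v$, one pair for each nonzero $v\in\mathbb F_2^\rho$. It is satisfied if there is a $k\in\mathbb F_2^\rho$ such that

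$$
\xi_{i_v}+\langle k,v\rangle=\sigma_v\qquad\text{for all }v\ne0 .
$$

A random instance consists of independent constraints with uniform indices and bits.

**Hypothesis 1.** For every such $m$, every $\zeta>0$, and every integer $\Theta\ge1$, no randomized polynomial-time algorithm does both of the following, for all large $\nu$, on instances with $\Theta\nu$ constraints:

- it accepts with probability at least $3/4$ whenever a $1-\zeta$ fraction of the constraints can be satisfied;
- it rejects a random instance with probability at least $3/4$.

For uniform $k$, the bits $\langle k,v\rangle$ are pairwise independent. Hypothesis 1 is therefore a special case, stated for randomized algorithms, of the hypothesis of Barak, Kindler, and Steurer [21], which generalizes that of Feige [22]. It is unproved, but it is supported by sum-of-squares lower bounds [23].

**Theorem 3** (Conditional Lower Bound). *Assume Hypothesis 1. Fix $m=2^\rho\ge4$, an integer $B\ge1$, and any constant $C$, which may depend on $m$ and $B$. Even for $K=2$, no polynomial-time algorithm guarantees*

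$$
\mathbb E\operatorname{Reg}_T^{(\alpha)}\le C(N+D)+\frac\gamma4\,mBS
$$

*for all fixed sequences of admissible objectives, all optimal sequences, and all labelings with $m$ labels.*

Both proofs are in Appendix C. The second follows the practice of deriving learning lower bounds from average-case hardness [24], [25]. Theorem 3 concerns constant $m$. Excluding improvements that hide powers of $\log T$ requires a stronger hypothesis, as explained after its proof.

## V. Analytical Evaluation in an Area-Monitoring Task

We compare FRC with earlier algorithms on a task where their utility can be computed exactly.

**Setup.** There are $N$ cameras, each with three orientations. Time is divided into $N$ periods of $N$ steps, so $T=N^2$. Each period has an independent, uniformly random traffic pattern $k\in\{1,2,3\}$. In the $i$th step of the period, an event occurs near camera $i$. The team earns $1$ if that camera has orientation $k$, and $0$ otherwise.

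Call an algorithm *isolated* if, on modular objectives, the distribution of agent $i$'s action depends only on the past values of agent $i$'s own actions. OSG is isolated, as are MA-OSMA [4] and MA-SPL [5]. OSG remains isolated if each agent is given a forecaster with long-term memory.

**Results.**

**Proposition 2.** *On this task, every isolated algorithm earns $T/3$ in expectation, so its expected $1/2$-approximate tracking regret is $T/6$. For every fixed $\varepsilon$, FRC with $B=1$ and $c=0$ earns at least $(1-\varepsilon)T-O(\sqrt T\log^3T)$ in expectation.*

*Proof.* Before the $i$th step of a period, all actions of camera $i$ have had value zero throughout that period. Under an isolated algorithm, its orientation is therefore independent of the current pattern, and it is correct with probability $1/3$. The optimum is $1$ in every step.

For FRC, let $\mathcal O_t$ give every camera the orientation of the current pattern, and label each step by that pattern. Then $m=3$, $D=0$, and $S<N$. Apply (6). ∎

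On this task, $\mathbb E\Delta\ge\frac23N(N-1)$ however ties are broken. So even a bound linear in $N+\Delta$, such as (5), does not give sublinear regret here.

## VI. Conclusion

**Summary.** FRC tracks the optimal joint actions at ratio $1-c/e-\varepsilon$, with regret governed by their recurrence complexity $\Gamma$. This quantity never exceeds $N+\Delta$, and it can be of the order of $\sqrt\Delta$. The algorithm runs in polynomial time and uses the same order of function evaluations as OSG.

**Future Work.** Two limitations remain.

*a) Large Action Sets:* Bound (6) is polynomial in $K$ and $1/\varepsilon$, and we do not claim that these factors are optimal. It is open whether the logarithmic dependence on $K$ in (5) extends to recurring formations.

*b) Sparse Communication:* FRC pools the gains of all agents, whereas [4] and [5] need only a connected graph. Proposition 2 shows that agents must learn from one another's gains, but it does not determine how much communication is needed.

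## Appendix

### A. Proof of Lemma 1

We use the Golden–Thompson inequality, $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for symmetric matrices, and Cauchy interlacing: the $i$th largest eigenvalue of a principal submatrix is at most that of the whole symmetric matrix [26]. We also use

$$
z-z^2\le\ln(1+z)\qquad\text{for }|z|\le1/2. \tag{8}
$$

**Lemma 2** (Forgetting). *Let $Z\prec\beta I$ be symmetric, and let $Z'=\operatorname{Forget}_t(Z)$. Then $\operatorname{Tr}e^{Z'}\le\operatorname{Tr}e^Z+d$. Moreover, if $w$ and $w'$ agree on the non-expiring coordinates, then*

$$
w^\top Zw\le w'^\top Z'w'+\beta\|w^{\rm exp}\|_2^2,
$$

*where $w^{\rm exp}$ is the restriction of $w$ to the expiring coordinates.*

*Proof.* Both claims are immediate if every coordinate expires. Otherwise, put $Y=\beta I-Z\succ0$. Its Schur complement is

$$
Y'=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}=\beta I-Z'_{11}\succ0 .
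$$

The inverse of $Y'$ is the principal submatrix $(Y^{-1})_{11}$. Since $z\mapsto1/(\beta-z)$ is increasing for $z<\beta$, interlacing shows that the $i$th largest eigenvalue of $Z'_{11}$ is at most that of $Z$. The zero block of $Z'$ contributes at most $d$ to $\operatorname{Tr}e^{Z'}$. This proves the first claim.

Let $\bar w$ be the non-expiring part of $w$. Minimizing over the expiring coordinates gives $w^\top Yw\ge\bar w^\top Y'\bar w$. Rearranging gives the second claim. ∎

**Step 1: The potential stays bounded.** Define

$$
\Phi_t=\sum_ap_t(a)+\sum_j\operatorname{Tr}e^{Z_{j,t}},
$$

and define $\Phi_t^+$ in the same way from $p_t^+$ and $Z_{j,t}^+$. At $t=1$, this agrees with the constant $\Phi_1$. For $a\in\mathcal V_i$,

$$
|\tilde r_t(a)|\le|r_t(a)|\le\max_{a'\in\mathcal V_i}g_t(a')\le1. \tag{9}
$$

Hence $p_t(a)\ge1$ and $p_t^+(a)>0$. Line 4 of Algorithm 1 ensures that every $X_{j,t}$ has spectral norm at most $1/2$. By (8), $e^{X_{j,t}-X_{j,t}^2}\preceq I+X_{j,t}$. Golden–Thompson then gives

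$$
\Phi_t^+\le\Phi_t+\delta\langle p_t,\tilde r_t\rangle+\sum_j\operatorname{Tr}(e^{Z_{j,t}}X_{j,t})=\Phi_t+\langle y_t,\tilde r_t\rangle .
$$

The last term is zero in a skipped step. In any other step, the choice of $x_t$ gives $\sum_{a\in\mathcal V_i}[y_t(a)]_+r_t(a)=0$ for each $i$, and each action with a negative score contributes $y_t(a)[r_t(a)]_+\le0$. Thus $\Phi_t^+\le\Phi_t$.

Suppose inductively that $\Phi_t\le t\Phi_1$. Then $\Phi_t^+<e^\beta$, so

$$
p_t^+(a)<e^\beta\qquad\text{and}\qquad Z_{j,t}^+\prec\beta I. \tag{10}
$$

Line 6 is therefore well defined, and Lemma 2 gives $\Phi_{t+1}\le\Phi_t^++\Phi_1\le(t+1)\Phi_1$. So (10) holds for all $t\le T$.

**Step 2: Skipped steps are cheap.** For every joint action $\mathcal O$, we have $\langle r_t,\mathbf 1_{\mathcal O}\rangle=\langle g_t,\mathbf 1_{\mathcal O}-x_t\rangle$. In a skipped step, this is at most

$$
\|g_t\|_1\le2\eta_0h\|r_t\|_2\|g_t\|_1\le\eta_0h\Big(\Lambda_0\|r_t\|_2^2+\frac{\|g_t\|_1^2}{\Lambda_0}\Big)=\delta Q_t .
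$$

In every other step, $r_t\le\tilde r_t$ coordinatewise. With $\tilde G=\sum_t\langle\tilde r_t,\mathbf 1_{\mathcal O_t}\rangle$, we obtain

$$
G\le\tilde G+\delta\sum_{t\text{ skipped}}Q_t. \tag{11}
$$

**Step 3: Proof of (3).** For any action $a$ and interval $[t_1,t_2]$, the update of $p_t$ and (10) give

$$
\prod_{t=t_1}^{t_2}(1+\delta\tilde r_t(a))\le p_{t_2}^+(a)<e^\beta .
$$

The sequence $\mathcal O_t$ splits into $N+\Delta$ pairs, each consisting of an action and a maximal interval during which it is used. Taking logarithms, summing over these pairs, and applying (8) yields

$$
\tilde G\le\frac{\beta(N+\Delta)}\delta+\delta\sum_t\sum_{a\in\mathcal O_t}\tilde r_t(a)^2 .
$$

By (9), the inner sum is at most $\sum_{a\in\mathcal O_t}|r_t(a)|\le\langle g_t,\mathbf 1_{\mathcal O_t}+x_t\rangle$. The double sum is therefore at most $G+2\sum_t\langle g_t,x_t\rangle$. Together with (11), this proves (3).

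**Step 4: An inequality for dyadic sequences.** The intervals of level $\ell$ are the nonempty sets $\{(i-1)2^\ell+1,\dots,i2^\ell\}\cap[T]$, for $i\ge1$. Call $w_1,\dots,w_T\in\mathbb R^d$ *dyadic* if each coordinate of level $\ell$ is constant on each interval of level $\ell$. Its *cost* is the sum of the squares of these constant values, over all coordinates and their intervals.

For such a sequence, $w_t$ and $w_{t+1}$ agree on the coordinates that do not expire after step $t$. For $t<T$, Lemma 2 gives

$$
w_t^\top(X_{j,t}-X_{j,t}^2)w_t\le w_{t+1}^\top Z_{j,t+1}w_{t+1}-w_t^\top Z_{j,t}w_t+\beta\|w_t^{\rm exp}\|_2^2 .
$$

For $t=T$, (10) bounds the left side by $\beta\|w_T\|_2^2-w_T^\top Z_{j,T}w_T$. When we sum over $t$, each interval is charged once, at its last step. Since $Z_{j,1}=0$,

$$
\sum_tw_t^\top(X_{j,t}-X_{j,t}^2)w_t\le\beta\operatorname{cost}(w). \tag{12}
$$

**Step 5: Proof of (4).** Discarding unused labels only lowers the claimed bound, so assume that all $m\le T$ labels occur. Take $j=\lceil\log_4m\rceil$, and write $\eta=\eta_j$ and $\Lambda=\Lambda_j$. Then

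$$
mB/\mu\le\Lambda^2\le4mB/\mu. \tag{13}
$$

For a label $k$, let $\mathcal O_t^k=\mathcal O_s$, where $s$ is the latest step up to $t$ with label $k$. If there is none, let $s$ be the first step with label $k$. In particular, $\mathcal O_t^{k_t}=\mathcal O_t$.

Over all $a$ and $k$, the sets $\{t:a\in\mathcal O_t^k\}$ have $mN+D$ maximal intervals in total. The sets $\{t:k_t=k\}$ have $S+1$ maximal intervals in total. Each such interval is a disjoint union of at most $2h$ of the intervals from Step 4.

For each $k$, define a dyadic sequence $w^k$ from these decompositions. Coordinate $(a,\ell)$ equals $1$ on the level-$\ell$ pieces of $\{t:a\in\mathcal O_t^k\}$. Coordinate $(\star,\ell)$ equals $\Lambda$ on the level-$\ell$ pieces of $\{t:k_t=k\}$. All other values are zero. Then

$$
\langle b_a,w_t^k\rangle=\mathbf 1(a\in\mathcal O_t^k),\qquad\langle b_\star,w_t^k\rangle=\Lambda\,\mathbf 1(k_t=k),
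$$

$$
\sum_k\operatorname{cost}(w^k)\le2h\big[mN+D+\Lambda^2(S+1)\big].
$$

From the definition of $L$,

$$
\sum_k(w_t^k)^\top L(\tilde r_t)w_t^k=2\Lambda\langle\tilde r_t,\mathbf 1_{\mathcal O_t}\rangle .
$$

By (9), $|\langle\tilde r_t,\mathbf 1_{\mathcal O}\rangle|\le\|g_t\|_1$ for every joint action $\mathcal O$. The orthogonality of $b(\tilde r_t)$ and $b_\star$, together with (13), gives

$$
\begin{aligned}
\sum_k\|L(\tilde r_t)w_t^k\|_2^2
&=h\Lambda^2\|\tilde r_t\|_2^2+h\sum_k\langle\tilde r_t,\mathbf 1_{\mathcal O_t^k}\rangle^2\\
&\le h\Lambda^2\|r_t\|_2^2+hm\|g_t\|_1^2\ \le\ \frac{h\Lambda^2}{\mu}Q_t .
\end{aligned}
$$

The left side is zero in skipped steps. Summing (12) over $k$ therefore yields

$$
2\eta\Lambda\tilde G\le2h\beta\big[mN+D+\Lambda^2(S+1)\big]+\frac{\eta^2h\Lambda^2}{\mu}\sum_{t\text{ not skipped}}Q_t .
$$

Divide by $2\eta\Lambda=2\delta\mu/h$ to get

$$
\tilde G\le\frac{h^2\beta}{\delta\mu}\big[mN+D+\Lambda^2(S+1)\big]+\frac\delta2\sum_{t\text{ not skipped}}Q_t .
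$$

Now (4) follows from (11), (13), and $\mu=\delta/K$. ∎

### B. Proof of Theorem 1

Let $\theta=1-c/e$. Fix a step, condition on the past and on $f_t$, and drop the index $t$. The conditional expected utility is

$$
F=\mathbb Ef(\mathcal R(\delta u+qx)).
$$

Let $\lambda$ be the modular function with $\lambda(a)=(1-c)f(a)$, and put $\hat f=f-\lambda$. By Definition 1, $\hat f$ is normalized, non-decreasing, and submodular. For $a\in\mathcal V_i$,

$$
g(a)=\kappa\hat f(a\mid\mathcal R\setminus\mathcal V_i)+q\lambda(a),\qquad\text{so}\qquad0\le g(a)\le f(a\mid\mathcal R\setminus\mathcal V_i)\le1. \tag{14}
$$

Thus $g$ is a valid input for Algorithm 1. Define $U=\kappa\hat f(\mathcal R)+\langle g,x\rangle$, and note that $\langle g,x\rangle\le U$.

**Lemma 3** (Linearization). *For every outcome of the sampling and every joint action $\mathcal O$,*

$$
\langle g,\mathbf 1_{\mathcal O}-x\rangle\ge q\theta f(\mathcal O)-U .
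$$

*Moreover, $\mathbb EU\le F$.*

*Proof.* Let $o_i$ be agent $i$'s action in $\mathcal O$. Submodularity and monotonicity give

$$
\sum_i\hat f(o_i\mid\mathcal R\setminus\mathcal V_i)\ge\sum_i\hat f(o_i\mid\mathcal R)\ge\hat f(\mathcal O)-\hat f(\mathcal R).
$$

Concavity gives $\kappa\ge q(1-1/e)$, and subadditivity gives $\lambda(\mathcal O)\ge(1-c)f(\mathcal O)$. Hence

$$
\langle g,\mathbf 1_{\mathcal O}\rangle+\kappa\hat f(\mathcal R)\ge\kappa\hat f(\mathcal O)+q\lambda(\mathcal O)\ge q\Big[\Big(1-\frac1e\Big)f(\mathcal O)+\frac{\lambda(\mathcal O)}e\Big]\ge q\theta f(\mathcal O).
$$

This is the first claim.

For the second, let $\phi(s)=\mathbb E\hat f(\mathcal R(\delta u+sx))$. For $a\in\mathcal V_i$, the partial derivative of $\mathbb E\hat f(\mathcal R(w))$ with respect to $w(a)$ is $\mathbb E\hat f(a\mid\mathcal R(w)\setminus\mathcal V_i)$. Therefore

$$
\mathbb E[U\mid s]=\kappa\big(\phi(s)+\phi'(s)\big)+q\langle\lambda,x\rangle .
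$$

Integrating against the density $e^{s-q}/\kappa$ gives

$$
\mathbb EU=\phi(q)-e^{-q}\phi(0)+q\langle\lambda,x\rangle\le\phi(q)+\langle\lambda,\delta u+qx\rangle=F.\qquad∎
$$

**Lemma 4** (Second Moments). $\mathbb EQ\le5F$.

*Proof.* Write $\mathcal R_i=\mathcal R\cap\mathcal V_i$ and $\mathcal R_{<i}=\bigcup_{i'<i}\mathcal R_{i'}$. Given $s$, the sets $\mathcal R_i$ are independent, and every action is drawn with probability at least $\mu$. Also, $\mathbb Ef(\mathcal R)\le F$ by monotonicity. We apply independence conditionally on $s$ and then average over $s$.

By (14), $g(a)\le f(a\mid\mathcal R_{<i})$ for $a\in\mathcal V_i$. This upper bound does not depend on $\mathcal R_i$. Hence

$$
\mu\,\mathbb E\|g\|_1\le\mathbb E\sum_if(\mathcal R_i\mid\mathcal R_{<i})=\mathbb Ef(\mathcal R)\le F. \tag{15}
$$

Since $|r(a)|\le1$, we have $\|r\|_2^2\le\|r\|_1\le\|g\|_1+K\langle g,x\rangle$. By (15) and Lemma 3,

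$$
\mu\,\mathbb E\|r\|_2^2\le F+\delta F\le2F. \tag{16}
$$

Now expand $\|g\|_1^2$ into products $g(a)g(a')$. The products within a single agent sum to at most $K\|g\|_1$. By (15), they contribute at most $\delta F\le BF$ to $\mu^2\,\mathbb E\|g\|_1^2$.

For $a\in\mathcal V_i$ and $a'\in\mathcal V_{i'}$ with $i<i'$, submodularity gives

$$
g(a)g(a')\le f(a\mid\mathcal R_{<i})\,f(a'\mid\mathcal R_{<i'}\setminus\mathcal V_i).
$$

The right side depends on neither $\mathcal R_i$ nor $\mathcal R_{i'}$, and $a$ and $a'$ are both drawn with probability at least $\mu^2$. Therefore

$$
\mu^2\,\mathbb E\sum_{i<i'}\ \sum_{a\in\mathcal V_i,\,a'\in\mathcal V_{i'}}g(a)g(a')\le\mathbb E\sum_if(\mathcal R_i\mid\mathcal R_{<i})\sum_{i'>i}f(\mathcal R_{i'}\mid\mathcal R_{<i'}\setminus\mathcal V_i).
$$

The inner sum on the right telescopes to $f(\mathcal R\setminus\mathcal V_i)-f(\mathcal R_{<i})\le B$. The outer sum then telescopes to $f(\mathcal R)$, so the right side is at most $BF$.

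Counting both orders of each pair of agents gives $\mu^2\,\mathbb E\|g\|_1^2\le3BF$. Together with (16), this proves the lemma. ∎

We now complete the proof of the theorem. Let

$$
\mathrm{OPT}=\mathbb E\sum_tf_t(\mathcal O_t),\qquad\mathrm{ALG}=\mathbb E\sum_tf_t(\mathcal A_t).
$$

Lemma 1 and the first claim of Lemma 3 hold for every outcome and all joint actions simultaneously. So the sequence $\mathcal O_t$ and its labeling may be chosen in hindsight. Summing Lemmas 3 and 4 over $t$ gives

$$
\mathbb EG\ge q\theta\,\mathrm{OPT}-\mathrm{ALG},\qquad\mathbb E\sum_tQ_t\le5\,\mathrm{ALG},\qquad\mathbb E\sum_t\langle g_t,x_t\rangle\le\mathrm{ALG}.
$$

Let $C_1$ and $C_2$ be the expectations of the first terms on the right of (3) and (4), respectively. Substitution yields

$$
q^2\theta\,\mathrm{OPT}\le(1+6\delta)\mathrm{ALG}+C_1,\qquad q\theta\,\mathrm{OPT}\le(1+5\delta)\mathrm{ALG}+C_2 .
$$

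Both $q^2/(1+6\delta)$ and $q/(1+5\delta)$ are at least $1-8\delta=1-\varepsilon$. Since $\theta\le1$,

$$
(\theta-\varepsilon)\mathrm{OPT}-\mathrm{ALG}\le\min\{C_1,C_2\}.
$$

With $\delta=\varepsilon/8$, these are (5) and (6). For (7), use a labeling that attains $\Gamma$, and note that $mB(S+1)\le mN+mBS\le\Gamma$. The optimality of $\mathcal O_t$ was never used. ∎

### C. Proofs of Theorems 2 and 3

Every agent has the actions $0$ and $1$. To *test* a group of agents with a bit $\sigma$ is to use the modular objective that pays $1$ for each member of the group that takes action $\sigma$. The optimum is the size of the group. If $\sigma$ is a fresh fair bit, the conditional expected utility of any algorithm is half of that size.

**Proof of Theorem 2.** We give two random sequences of tests. Each is padded to length $T$ with zero objectives, during which the optimal joint action and its label are kept fixed.

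The first sequence makes $m$ passes through the team, testing one agent at a time with a fresh bit. It then tests agent 1 another $D$ times with fresh bits. The bits of each pass form a joint action that is optimal throughout that pass. Give each pass its own label, and keep the last label for the final $D$ steps, editing agent 1's action as needed. There are $m-1\le S$ switches, and the drift is at most $D$. The expected regret is $\gamma(mN+D)$.

The second sequence tests a fixed group of $B$ agents $S$ times with fresh bits. In each step, the all-zero or the all-one joint action is optimal. This gives a labeling with two labels, fewer than $S$ switches, and no drift. The expected regret is $\gamma BS$.

The larger of these two values is at least $\frac\gamma2(mN+D+BS)$. Some fixed outcome of the bits attains at least the expectation. ∎

**Proof of Theorem 3.** Suppose that such an algorithm exists. Choose $\Theta$ and $\zeta$ so that $C/\Theta+2C\zeta\le\gamma/6$.

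Given an instance with $M=\Theta\nu$ Hadamard constraints, create a group of $B$ agents for every pair $(i,v)$ with $i\in[\nu]$ and $v\in\mathbb F_2^\rho\setminus\{0\}$. Process the constraints in order. For each constraint and each $v$, test group $(i_v,v)$ with the bit $\sigma_v$. Then

$$
T=(m-1)M,\qquad N=B(m-1)\nu=BT/\Theta,
$$

and the total optimal utility is $BT$. Call a run of the algorithm *successful* if it earns more than $(1/2+\gamma/4)BT$.

*Nearly satisfiable instances.* Suppose that $\xi$ satisfies a $1-\zeta$ fraction of the constraints. For each of the $m$ vectors $k\in\mathbb F_2^\rho$, let $\mathcal P^k$ be the joint action in which group $(i,v)$ takes action $\xi_i+\langle k,v\rangle$.

Label the steps of a satisfied constraint by a vector $k$ that witnesses it, and label all other steps by $0$. Let $\mathcal O_t$ be $\mathcal P^{k_t}$ with the actions of the tested group replaced by the tested bit. Each $\mathcal O_t$ is optimal. It differs from $\mathcal P^{k_t}$ in at most $B$ actions, and it differs at all in at most $\zeta T$ steps.

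Each step occurs in at most two terms of the drift, so the triangle inequality gives $D\le2\zeta BT$. Also $S\le M$, so $mBS\le\frac43BT$. The assumed regret bound is therefore at most

$$
\Big(\frac C\Theta+2C\zeta+\frac\gamma3\Big)BT\le\frac\gamma2BT .
$$

The expected utility is at least $(1/2+\gamma/2)BT$. Since the utility never exceeds $BT$, a run is successful with probability at least $\gamma/4$.

*Random instances.* Every tested bit is fresh and fair. The utility of each step lies in $[0,B]$ and has conditional mean $B/2$. By the Azuma–Hoeffding inequality, a run is successful with probability at most $e^{-\gamma^2T/8}$.

Run the algorithm $\lceil8/\gamma\rceil$ times with independent internal randomness, and accept if some run is successful. Every nearly satisfiable instance is accepted with probability at least $1-e^{-2}>3/4$. By a union bound, a random instance is accepted with probability $o(1)$. This contradicts Hypothesis 1. ∎

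The reduction remains polynomial when $m$, $\Theta$, and $1/\zeta$ are polylogarithmic in $\nu$. If Hypothesis 1 is assumed in that range too, the same proof excludes every bound of the form

$$
O\big(\log^a(NT)\,[\,m^a(N+D)+m^{1-\iota}BS\,]\big)
$$

with constants $a,\iota>0$. To see this, take $m$ to be a power of two of order $\log^{(a+1)/\iota}\nu$, and take $\Theta=1/\zeta=\lceil m^a\log^{a+1}\nu\rceil$. The displayed bound is then $o(BT)$ on nearly satisfiable instances.
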